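# Minimizing Travel Time in Bus Routing Is Hard on Paths with Unit Agent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Multi Bus Stop Problem, $k$ bus stops must be placed for agents who walk to a stop, take one ride, and walk on to their destination. Deltl et al. classified this problem by network structure, objective, and agent model, and left four cases open. These cases ask for the minimum total travel time on a path when the agents have a common or a unit weight function, with or without the option of walking directly.

We show that all four cases are NP-hard and W[1]-hard for $k$. This holds even if every edge has walking weight $1$ and bus weight $\alpha$ or $\beta$, for any fixed rationals $0\le\alpha<1<\beta$. Assuming the Exponential Time Hypothesis, we also exclude running time $F(k)\cdot|I|^{o(k/\log^2k)}$ on instances $I$. This exponent is optimal up to a factor $O(\log k\log\log k)$: we solve all four cases in time $F(k)\cdot|I|^{O(k\log\log k/\log k)}$. Finally, we prove that minimizing travel time without direct walking is W[1]-hard for $k$ on unweighted trees.

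## 1 Introduction

Suppose that an express bus is to run along a given road and that only $k$ stops can be built. Each passenger chooses the stops that minimize their own travel time. The bus beats walking on most of the road, but a few congested stretches are faster on foot. Where should the stops go? This is a special case of the following problem, which was studied by Deltl, Komusiewicz, Rostalsky, Schröder, and Staus [9] and builds on models of Reza et al. [16] and of Proissl and Koch [15].

> **Multi Bus Stop Problem (MBSP)**
> **Input:** A graph, agents $a\in A$ with endpoints $s_a,t_a$ and nonnegative edge weights $w_a$, nonnegative bus weights $w_b$, and an integer $k$.
> **Task:** Find a route with $k$ stops that minimizes a given objective.

We consider the two objectives that measure total travel time. Under $f_{\rm time}$ every agent must visit a stop, whereas under $g_{\rm time}$ an agent may walk directly.

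The main result of [9] is a complexity classification for four objectives, four graph classes, and four agent models. For the time objectives on paths, it gives hardness when agents have individual weight functions and polynomial-time algorithms when all walking and bus weights equal $1$. The two models in between, *consistent* and *unit* agent weights, remained open for both objectives. The hardness proof in [9] encodes a graph in the individual weight functions, so it does not apply to these models.

### 1.1 Our Results

We complete the classification and bound the complexity of the open cases from both sides.

| Setting | Known from [9] | This paper |
|---|---|---|
| $f_{\rm time},g_{\rm time}$ on paths, unit or consistent: hardness | open | NP-hard, W[1]-hard, and no exponent $o(k/\log^2k)$ under ETH (Theorem 1) |
| The same cases: algorithms | exponent $k+O(1)$ | exponent $O(k\log\log k/\log k)$ (Theorem 7) |
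| $f_{\rm time}$ on unweighted trees | NP-hard | W[1]-hard (Theorem 11) |

Here, exponent $e(k)$ means running time $F(k)\cdot|I|^{e(k)}$, and W[1]-hardness refers to the parameter $k$. With these results, every case of the classification in [9] is either polynomial-time solvable or W[1]-hard.

Theorem 1 needs only two bus speeds, and both may be arbitrarily close to the walking speed. This yields a dichotomy for every fixed set of bus weights (Corollary 6).

Theorem 7 separates consistent from arbitrary weights. The reduction in [9, Theorem 15] turns Independent Set with parameter $\kappa$ into a path instance for $g_{\rm time}$ with $2\kappa$ stops. Under ETH, this excludes exponent $o(k)$ for arbitrary weights [8]. For consistent weights, we achieve such an exponent.

### 1.2 Further Related Work

Bullinger, Elkind, and Latifian [4] minimize total travel time on a line in polynomial time when the bus cost is a fixed fraction of the walking cost. Our Proposition 5 is a minor adaptation of their dynamic program. Their Theorem 3.3 extends it to general additive costs, and the accompanying text handles segments with a slow bus by letting agents walk them. This amounts to allowing several rides per agent.

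For a single ride, Theorem 1 shows that such an extension is impossible unless $\mathrm P=\mathrm{NP}$. A small example shows the obstacle. Take the path $0,1,2,3$ with walking weights $1$, bus weights $0,2,0$, and one agent from $0$ to $3$. Adding stop $3$ saves one unit if the existing stops are $\{2\}$, and nothing if they are $\{0,1,2\}$. The benefit of a new stop is thus not determined by the previous stop. In general metrics, stop placement is NP-hard even with free rides [1].

Our reduction uses an idea from [9, Theorem 15], where slow bus edges force an agent to choose between two rides. We route information through a network of the type introduced by Beneš [3]. Routing many symbols per wire to obtain ETH lower bounds follows Marx [14] and Curticapean et al. [7]. Our Lemma 3 is a parallel, batched relative of sorting by length-weighted reversals [2].

The tables in our algorithm record answers to range maximum-sum segment queries, whose structure was studied by Gawrychowski and Nicholson [11]. We also need a sublinear treewidth bound for a class of outer quasi-planar graphs (see [6]), for which we know no earlier source. Its first step, deleting the edges of one sparsely used scale, is in the spirit of Valiant's depth reduction [17].

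## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $z^+=\max(z,0)$. For a statement $P$, the bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. Logarithms are binary, and weights are rational.

**Routes and Objectives.** A route is a sequence of $k$ vertices, possibly with repetitions. The bus connects consecutive stops by shortest paths under $w_b$ and can be used in both directions. An agent walks to a stop, rides along the route to a stop (possibly the same one), and walks to its destination. The objective $f_{\rm time}$ sums the minimum cost of such a trip over all agents. In $g_{\rm time}$, each agent may instead pay its walking distance, so $g_{\rm time}\le f_{\rm time}$.

Agent weights are *consistent* if all $w_a$ are the same function and *unit* if this function is constant. An instance is *unweighted* if all agent and bus weights are $1$.

**Savings on Paths.** Consider a path with consistent weights whose vertices are consecutive integers. Visiting the stops from left to right minimizes all riding times simultaneously. We may therefore regard a route as a nonempty set $S$ of at most $k$ vertices.

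Let $x(v)$ and $y(v)$ be the walking and bus distances from the first vertex to $v$. We call $h=x-y$ the *height*. By symmetry, every agent $(s,t)$ has $s\le t$. It suffices to consider rides $(u,v)$ with $u\le v$, since swapping $u>v$ does not increase the cost. Compared with walking directly, the ride $(u,v)$ saves

$$
h(v)-h(u)-2\bigl(x(s)-x(u)\bigr)^+-2\bigl(x(v)-x(t)\bigr)^+ . \tag{1}
$$

The *saving* of the agent is the maximum of (1) over $u\le v$ in $S$. For $g_{\rm time}$, the maximum also includes $0$. The two definitions agree if $S$ meets $[s,t]$. Minimizing either objective means maximizing the total saving.

**Parameterized Complexity.** We refer to [8] for W[1]-hardness, treewidth, and the Exponential Time Hypothesis (ETH). Under ETH, there is a $\delta>0$ such that 3-Coloring on graphs with $m$ edges cannot be solved in time $O(2^{\delta m})$ [13]. A *binary CSP* has variables over an alphabet $\Sigma$, where $|\Sigma|\ge2$, and constraints that each prescribe a relation for two variables.

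**Two Tools from Graph Theory.** We use the following published results.

- **(CP)** A simple graph drawn with straight edges on $r$ points in convex position, with no three pairwise crossing edges, has at most $4r$ edges [5].
- **(DMW)** A graph with $r$ vertices and Euler genus $g$ has treewidth less than $2\sqrt{(2g+3)r}$ [10, Theorem 14].

## 3 Hardness on Paths with Unit Agent Weights

We start with our main result, which covers all four open cases.

**Theorem 1.** *Fix rationals $0\le\alpha<1<\beta$. Consider MBSP with objective $f_{\rm time}$ or $g_{\rm time}$ on paths where all agent weights are $1$ and all bus weights are in $\{\alpha,\beta\}$. This problem is NP-hard and W[1]-hard for $k$. Assuming ETH, it cannot be solved in time $F(k)\cdot|I|^{o(k/\log^2k)}$ for any function $F$.*

The idea is as follows. An agent whose trip contains two ascents of $h$, separated by a steep descent, profits from only one of them. Such agents can compare a stop on the first ascent with its mirror image on the second. Two ascents can therefore pass on a sequence of values in reversed order, and a few rounds of reversals can route information arbitrarily.

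### 3.1 Height Profiles

We first remove the need to deal with edge weights and with agents who walk backwards. A *profile* consists of integer heights $\eta(1),\dots,\eta(n)\in[0,H]$, where $H\ge1$, and a multiset $\mathcal A$ of intervals of $[n]$. For $S\subseteq[n]$, the *gain* of an interval $J$ is

$$\max\bigl(\{0\}\cup\{\eta(v)-\eta(u): u\le v,\ u,v\in S\cap J\}\bigr).$$

Let $\operatorname{gain}(S)$ be the sum over $\mathcal A$. For integers $k$ and $T$, we call $(\eta,\mathcal A,k,T)$

- *positive* if some $S$ of size $k$ meets every interval and has $\operatorname{gain}(S)\ge T$;
- *negative* if every $S$ of size at most $k$ has $\operatorname{gain}(S)\le T-1$.

**Lemma 2.** *Given $(\eta,\mathcal A,k,T)$, one can compute in time polynomial in $n$, $H$, and $|\mathcal A|$ an MBSP instance as in Theorem 1 with $k$ stops, together with a number $\Theta$. If the tuple is positive, then some route has $f_{\rm time}\le\Theta$. If it is negative, then every route has $g_{\rm time}>\Theta$.*

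*Proof.* Set
$$c=\beta-\alpha,\quad \mu=\min(1-\alpha,\beta-1),\quad \Lambda=\lfloor4c|\mathcal A|\rfloor+1,\quad R=\lceil\Lambda H/\mu\rceil .$$
Let $a_i=3Ri$. The vertices of the path are the integers from $a_1$ to $a_n$. Each interval $[s,t]\in\mathcal A$ becomes an agent $(a_s,a_t)$.

Define an ideal height $h^*$ that equals $\Lambda\eta(i)$ within distance $R$ of $a_i$ and is linear on the ramps in between. Its slope is at most $\mu$ in absolute value. Since (1) is invariant under shifting $h$, we may assume $h(a_1)=h^*(a_1)$.

We choose the bus weights from left to right. The edge after $v$ gets weight $\alpha$ if $h(v)\le h^*(v)$ and weight $\beta$ otherwise. In the first case, $h-h^*$ increases by an amount in $[0,c]$. In the second case, it decreases by such an amount. Hence $|h-h^*|\le c$ everywhere, and replacing $h$ by $h^*$ changes (1) by at most $2c$.

Let $\Delta$ be the total cost of walking directly, and set $\Theta=\Delta-\Lambda T+2c|\mathcal A|$. If $S$ shows that the tuple is positive, then the stops $\{a_i:i\in S\}$ give $f_{\rm time}\le\Theta$.

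Now let the tuple be negative, and let $S'$ be any set of at most $k$ stops. Choose $\theta\in(0,1)$ uniformly at random and define a map $\rho$ from vertices to $[n]$. A vertex within distance $R$ of $a_i$ is mapped to $i$. A ramp vertex $a_i+R+\lambda R$ with $0<\lambda<1$ is mapped to $i+1$ if $\lambda\ge\theta$ and to $i$ otherwise. The map is monotone, and $\mathbb E[\Lambda\eta(\rho(v))]=h^*(v)$.

Suppose that a ride $(u,v)$ has positive saving under $h^*$ for the agent $(a_s,a_t)$. As $R\ge\Lambda H$, we have $u\ge a_s-R$ and $v\le a_t+R$. Thus $s\le\rho(u)\le\rho(v)\le t$, and this saving is at most $\Lambda$ times the expected gain of $[s,t]$ under $\rho(S')$. Summing over the agents, the total saving under $h^*$ is at most $\Lambda(T-1)$. Therefore
$$g_{\rm time}\ge\Delta-\Lambda(T-1)-2c|\mathcal A|>\Theta. \qquad\square$$

### 3.2 Routing by Reversals

Consider a string that is divided into $\omega$ *words* of $b$ symbols each. A *round* partitions the sequence of words into intervals, called *pieces*, of two types.

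- A *reversal* reverses the order of its words and leaves each word unchanged.
- A *gate* consists of two words and applies a fixed permutation to their $2b$ positions.

The inverse of a round is again a round.

**Lemma 3.** *If $\omega\ge2$ is a power of two, then every permutation of the $\omega b$ positions is a product of at most $\log\omega\,(\log\omega+1)$ rounds. These rounds can be found in polynomial time.*

*Proof.* For $\omega=2$, one gate suffices. Otherwise, group the words into consecutive pairs. Form a bipartite multigraph with one edge for each symbol, joining its initial pair to its target pair. This graph is $2b$-regular, so it decomposes into $2b$ perfect matchings. Color the symbols of $b$ matchings red and the others blue.

Starting from the initial arrangement, one round of gates makes the words alternately red and blue. Next, we use one round for each $a=1,2,4,\dots,\omega/4$. It turns every group of words with colors $\mathsf R^a\mathsf B^a\mathsf R^a\mathsf B^a$ into $\mathsf R^{2a}\mathsf B^{2a}$ by reversing the middle $2a$ words. After $\log\omega$ rounds in total, the red symbols fill the first half.

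The same procedure applies to the target arrangement. The two resulting arrangements differ by a permutation within each half. We realize these two permutations recursively and in parallel, and then undo the procedure for the target. The number of rounds satisfies $t(\omega)\le t(\omega/2)+2\log\omega$, which gives the bound. $\square$

### 3.3 The Reduction

**Lemma 4.** *Let a binary CSP with $m\ge1$ constraints over $\Sigma$ and a power of two $\omega\ge2$ be given. Put $b=4\lceil m/\omega\rceil$ and $N=|\Sigma|^{2b}$. In time $(\omega N)^{O(1)}$, one can compute a tuple $(\eta,\mathcal A,k,T)$ that is positive if the CSP is satisfiable and negative otherwise. Moreover, $\omega\le k=O(\omega\log^2\omega)$, and $n$, $H$, and $|\mathcal A|$ are at most $(\omega N)^{O(1)}$.*

*Proof.* We proceed in five steps.

**Step 1: Strings.** Add trivial constraints on fresh variables until $\omega$ divides $m$. We use strings with four consecutive positions per constraint, which form $\omega$ words of length $b$. A string is *valid* if the positions of each constraint contain $(c,d,c,d)$ for some pair $(c,d)$ in its relation. Validity can be checked word by word.

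Regard the third and fourth positions of a constraint as occurrences of its two variables. Let $\pi$ cyclically permute the occurrences of each variable and fix all first and second positions. If a string and its image under $\pi$ are both valid, then they are equal, so all occurrences of a variable agree. Conversely, a satisfying assignment gives a valid string fixed by $\pi$. Hence the CSP is satisfiable if and only if some valid string has a valid image. Write $\pi$ as a nonempty product of rounds using Lemma 3.

**Step 2: The heights.** The profile is a sequence of *slots*, each with an integer *level*. Slots of even level are *guards*, and slots of odd level are *cells*. A piece consisting of words $i,\dots,j$ is represented by one or two *runs* of slots:

- a reversal by two consecutive runs, each with levels $2i-2,\,2i-1,\,2i,\dots,2j$;
- a gate by one run with levels $2i-2,\,2i-1,\,2i+1,\,2i+2$.

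The *block* of a round concatenates the runs of its pieces from left to right. The cells in the first run of a piece are *inputs* of the block, and those in its last run are *outputs*. For each $i\in[\omega]$, a block has exactly one input and one output of level $2i-1$.

We concatenate the blocks of all rounds. Between any two of them we insert an *idle block*, which is the block of $\omega$ one-word reversals. Let $k$ be the total number of slots. A block has between $2\omega$ and $6\omega$ slots, so $k$ is as claimed.

Put $L=(k+1)N$ and $M=3kL$. A guard of level $z$ is a single position of height $zL$. A cell of level $z$ consists of $N$ positions with heights $zL+1,\dots,zL+N$, in this order. All heights are at most $H=2\omega L$.

A set $S$ is *canonical* if it contains exactly one position of every slot. It then gives each cell a *value* in $[N]$, namely the index of the chosen position.

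**Step 3: Conditions on the values.** We introduce two kinds of *links* between cells.

- In a reversal with lowest level $z_0$ and highest level $z_1$, the cell of level $z$ in the first run is linked to the cell of level $z_0+z_1-z$ in the second run.
- The output of level $z$ of a block is linked to the input of level $2\omega-z$ of the next block. For such a link, put $z_0=0$ and $z_1=2\omega$.

Identify $[N]$ with the set of pairs of words. The value of a cell determines an *in-word* and an *out-word*. In a reversal, both are the first word of the pair. For the lower cell of a gate, they are the first word of the pair before and after applying the gate. For the upper cell, they are the corresponding second words. We impose three conditions.

1. For each link $(X,Y)$, the out-word of $X$ equals the in-word of $Y$.
2. The two cells of each gate have the same value.
3. The in-words of the inputs of the first block form a valid string, and so do the out-words of the outputs of the last block.

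Under Conditions 1 and 2, each block applies its round to the string. The two mirrorings around an idle block cancel, and any string can be fed into the first block. By Step 1, all three conditions can be met if and only if the CSP is satisfiable.

**Step 4: Rewarding the conditions.** We now add *light* intervals. Throughout this step, $S$ is canonical.

*Links.* Let $(X,Y)$ be a link whose cells have levels $z,z'$ and values $p,q$. Between $X$ and $Y$, there is a top guard of level $z_1$ that is directly followed by a bottom guard of level $z_0$. The slots after $X$, up to the top guard, have levels in $(z,z_1]$. The slots from the bottom guard up to, but excluding, $Y$ have levels in $[z_0,z')$. Set
$$G=(z_1-z-1)L=(z'-z_0-1)L .$$

For $s,t\in[N]$, let $J_{st}$ be the interval that starts at the $s$th position of $X$ and ends just before the $t$th position of $Y$. We claim that its gain is

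$$
G+(L+q)\,[t>q]+(L-p)\,[s\le p]\,[t\le q]. \tag{2}
$$

The bottom guard has minimum height in $J_{st}$, so a ride across the descent is no better than one starting at this guard. Among the other rides, the best one starting in $X$ gains $G+L-p$ and is available exactly if $s\le p$. The best one ending in $Y$ gains $G+L+q$ and is available exactly if $t>q$. All remaining rides gain at most $G$.

The value $G$ is attained if $X$ is directly followed by a guard or $Y$ is directly preceded by one. This is always the case, because at least one cell of every link belongs to a reversal. Since $L+q>L-p$, formula (2) follows.

Let $C(p,q)=M$ if the values $p,q$ satisfy the link, and $C(p,q)=0$ otherwise. With $K=4ML^2$, define
$$W(p,q)=\left\lfloor\frac{Kq+C(p,q)}{L-p}\right\rfloor\quad(p,q\in[N]),$$
and let $W(p,q)=0$ if $p=0$ or $q=0$. We add
$$W(s,t)-W(s-1,t)-W(s,t-1)+W(s-1,t-1)$$
copies of $J_{st}$.

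To see that this number is nonnegative, put $\lambda(0)=0$ and $\lambda(p)=1/(L-p)$ for $p\ge1$. Then $W(p,q)$ differs from $Kq\lambda(p)$ by at most $M$. The number of copies is therefore at least
$$K\bigl(\lambda(s)-\lambda(s-1)\bigr)-4M\ \ge\ K/L^2-4M=0 .$$

By (2), the total gain of these intervals is $(L-p)W(p,q)$ plus a function of $q$ alone. It thus equals $C(p,q)$, plus a known integer function of $q$, minus a rounding error in $[0,L)$.

*Gates.* Let $p$ and $p'$ be the values of the lower and upper cell of a gate. For each $s\in[N]$, add $2M$ copies of the interval from the $s$th position of the lower cell to the last guard of the run. Its gain is $3L-p$ if $s\le p$ and $L-p'$ otherwise. The total gain is
$$2M\bigl(p(3L-p)+(N-p)(L-p')\bigr).$$
The only term involving both values is $2Mpp'$. Hence the total equals $-M(p-p')^2$ plus known integer functions of $p$ alone and of $p'$ alone.

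*Single cells.* For each cell, let $\varphi$ be the negative of the sum of its single-value terms from the link and gate intervals. Subtract a further $M$ at each value that violates the cell's part of Condition 3. We add intervals that realize $\varphi$ up to a constant and a small error.

The cell is adjacent to a guard of its run. For this paragraph, number its positions by increasing distance from that guard. Their absolute height differences $d_1<\dots<d_N$ to the guard are consecutive integers in $[1,2L)$. The interval spanned by the guard and position $t$ gains $d_p$ if the chosen position $p$ satisfies $p\le t$, and $0$ otherwise. Put
$$\Phi=\max|\varphi|,\qquad V(p)=\left\lfloor\frac{4L\Phi+\varphi(p)}{d_p}\right\rfloor,\qquad V(N+1)=0 .$$
The function $V$ is nonincreasing, because $(4L-1)(d+1)\ge(4L+1)d$ for integers $d<2L$. Add $V(t)-V(t+1)$ copies of the $t$th interval. Their total gain is $d_pV(p)$, which equals $4L\Phi+\varphi(p)$ minus an error in $[0,2L)$.

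There are at most $k$ links and at most $k$ cells. Thus, for a computable integer $T_0$, the light intervals gain

$$
T_0-M\nu(S)-\varepsilon(S),\qquad 0\le\varepsilon(S)<M . \tag{3}
$$

Here $\nu(S)$ is a nonnegative integer that vanishes exactly when Conditions 1–3 hold.

**Step 5: Forcing canonical solutions.** For any two consecutive slots of a run, take the interval consisting of both slots. Let $\Gamma$ be $L$ times the sum of the level differences of these pairs. Every run begins and ends with a guard. For canonical $S$, the gains of these intervals therefore telescope to exactly $\Gamma$.

If $|S|\le k$ and $S$ is not canonical, then some slot is empty. An interval with level difference $d$ gains at most $dL+N$, and it gains at most $N$ if one of its slots is empty. The total is thus at most $\Gamma+kN-L\le\Gamma-1$.

Let $\ell$ be the number of light intervals. We add $Z=\ell H+|T_0|+M$ copies of each interval of this step and set
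$$T=Z\Gamma+T_0-M+1 .$$
A noncanonical set gains at most $Z(\Gamma-1)+\ell H<T$. By (3), a canonical set gains at least $T$ if and only if $\nu(S)=0$.

Every interval contains a whole slot, so canonical sets meet all intervals. All numbers and multiplicities are polynomial in $k$ and $N$. $\square$

*Proof of Theorem 1.* An instance of Clique with parameter $\kappa\ge2$ is a binary CSP with $m=\binom\kappa2$ constraints whose alphabet is the vertex set. Let $\omega$ be the least power of two that is at least $\max(m,2)$. Then $b=4$. Lemmas 4 and 2 give a polynomial-time reduction with $k=O(\kappa^2\log^2\kappa)$. It works for both objectives because $g_{\rm time}\le f_{\rm time}$. This proves NP-hardness and W[1]-hardness.

For the last statement, suppose that an algorithm with the stated running time exists. View 3-Coloring on a graph with $m$ edges as a binary CSP, and let $\omega$ be a constant. Then $N=3^{8\lceil m/\omega\rceil}$, and $F(k)$ is bounded in terms of $\omega$. Moreover, $k\ge\omega$ and $k/\log^2k=O(\omega)$.

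Constructing and solving the MBSP instance thus takes time $(\omega N)^{O(1)+o(\omega)}$, up to a factor depending only on $\omega$. This is $O(2^{\delta(\omega)m})$, where $\delta(\omega)\to0$ as $\omega\to\infty$. A sufficiently large $\omega$ contradicts ETH. $\square$

## 4 Minimizing Time on Paths with Consistent Weights

We now turn to algorithms. Additional stops never hurt, so we may assume $k\le n$ and look for $k$ distinct stops.

To avoid boundary cases, attach a new vertex to each end of the path. The two new edges get a walking and bus weight so large that no agent uses them. We require both new vertices to be stops and increase $k$ by two. A solution is now a sequence $\sigma=(\sigma_1<\dots<\sigma_k)$ with prescribed $\sigma_1$ and $\sigma_k$.

Every endpoint of an agent lies in a *gap* $[\sigma_i,\sigma_{i+1})$ with $i\in[k-1]$. An agent has *type* $(i,j)$ if $s$ lies in gap $i$ and $t$ lies in gap $j$. Such an agent needs only the stops $\sigma_i,\dots,\sigma_{j+1}$: moving its boarding and exit stops to the closest points of this range lengthens neither the walks nor the ride. In particular, the saving of an agent of type $(i,i)$ depends only on $\sigma_i$ and $\sigma_{i+1}$.

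We first record that Theorem 1 needs both fast and slow bus edges. The argument adapts the dynamic program of [4].

**Proposition 5.** *On paths with consistent weights, MBSP with objective $f_{\rm time}$ or $g_{\rm time}$ is solvable in polynomial time if $w_b\le w_a$ on all edges or $w_b\ge w_a$ on all edges.*

*Proof.* In the second case, an agent may as well board and leave at the same stop, so we can replace $w_b$ by $w_a$. Thus, assume that $h$ is nondecreasing.

Expression (1) is a function of $u$ plus a function of $v$. The first is nondecreasing up to $s$ and nonincreasing afterwards. The second behaves in the same way around $t$. For an agent of type $(i,j)$ with $i<j$, they are maximized by some $u\in\{\sigma_i,\sigma_{i+1}\}$ and $v\in\{\sigma_j,\sigma_{j+1}\}$, and $u\le v$ holds automatically.

The total saving is therefore $\sum_i\psi(\sigma_i,\sigma_{i+1})$ for a function $\psi$ computable in polynomial time. We maximize it by dynamic programming over the last stop and the number of stops. $\square$

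**Corollary 6.** *Fix a set $\mathcal W$ of nonnegative rationals. Consider either time objective on paths with agent weights $1$ and bus weights from $\mathcal W$. If $\mathcal W$ contains a number below $1$ and a number above $1$, then MBSP is NP-hard and W[1]-hard for $k$. Otherwise, it is solvable in polynomial time.*

Next, we show that some logarithmic loss in the exponent of Theorem 1 is unavoidable.

**Theorem 7.** *On paths with consistent weights, MBSP with objective $f_{\rm time}$ or $g_{\rm time}$ can be solved in time $F(k)\cdot|I|^{O(k\log\log k/\log k)}$ for a computable function $F$.*

We guess the best ride between any two stops. The total saving then becomes a sum of local terms, and we show that their dependencies have small treewidth.

### 4.1 Ride Tables

A *table* $r$ assigns to all $1\le a\le b\le k$ a pair $r(a,b)=(u(a,b),v(a,b))$ with $a\le u(a,b)\le v(a,b)\le b$. For a solution $\sigma$, put
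$$D(a,b)=h(\sigma_{v(a,b)})-h(\sigma_{u(a,b)}).$$
The table is *optimal for $\sigma$* if every entry maximizes this difference. For an agent of type $(i,j)$ with $i<j$, consider

$$
\max_{a\in\{i,i+1\},\ b\in\{j,j+1\}}\Bigl(D(a,b)-2\bigl(x(s)-x(\sigma_a)\bigr)^+-2\bigl(x(\sigma_b)-x(t)\bigr)^+\Bigr). \tag{4}
$$

Each term is at most the saving of the ride $r(a,b)$, so (4) is at most the agent's saving. Equality holds if $r$ is optimal. Indeed, a ride from $\sigma_u$ to $\sigma_v$ with $i\le u\le v\le j+1$ is accounted for by $a=\min(u,i+1)$ and $b=\max(v,j)$.

Let $\operatorname{sav}_r(\sigma)$ be the sum of (4) over these agents, plus the true savings of the agents of types $(i,i)$. This is a lower bound on the total saving, and it is exact if $r$ is optimal for $\sigma$.

For $1\le i<j<k$, the *square* $(i,j)$ has the four *corners* $\{i,i+1\}\times\{j,j+1\}$. It is *regular* if each of the functions $u$ and $v$, restricted to these corners, depends on at most one of its two arguments. Otherwise, it is *singular*. We also use *diagonal squares* $(i,i)$ with corners $(i,i)$, $(i,i+1)$, and $(i+1,i+1)$. These always count as singular.

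For a singular square $Q=(i,j)$, define the index set $\operatorname{Var}(Q)$ as follows. It contains $i,i+1,j,j+1$. It also contains every value that $u$ takes at some but not all corners, and likewise for $v$. Then $|\operatorname{Var}(Q)|\le12$. The difference of $D$ between any two corners depends only on the stops indexed by $\operatorname{Var}(Q)$.

Let $G_r$ be the graph on the singular squares in which two squares are adjacent if they share one coordinate and no singular square lies between them. In addition, $(i,i)$ is adjacent to $(i+1,i+1)$.

**Lemma 8.** *For every table $r$, the function $\operatorname{sav}_r$ is a sum of $k^{O(1)}$ terms computable in polynomial time. Each term depends only on the stops indexed by $\operatorname{Var}(Q)\cup\operatorname{Var}(Q')$, where $Q$ and $Q'$ are equal or adjacent in $G_r$.*

*Proof.* The agents of type $(i,i)$ give one term for that diagonal square. For $i<j$, split (4) into the *base* $D(i+1,j)$ and a *remainder*.

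To sum the bases, put $\mu(i,i)=D(i,i+1)$ and
$$\mu(i,j)=D(i,j+1)-D(i,j)-D(i+1,j+1)+D(i+1,j)\quad(i<j).$$
Telescoping gives $D(a,b)=\sum_{a\le i\le j<b}\mu(i,j)$, and $\mu$ vanishes on regular squares. Hence the bases sum to
$$\sum_{(i,j)\text{ singular}}\mu(i,j)\cdot\bigl|\{a\in A: s_a<\sigma_i,\ t_a\ge\sigma_{j+1}\}\bigr| .$$
Each summand has the required form. So does the sum of the remainders of all agents whose type is a given singular square.

For a regular square $(i,j)$, we have $\mu(i,j)=0$, so the remainder equals
$$\bigl(\delta-2(x(s)-x(\sigma_i))\bigr)^++\bigl(\delta'-2(x(\sigma_{j+1})-x(t))\bigr)^+,$$
where $\delta=D(i,j)-D(i+1,j)$ and $\delta'=D(i+1,j+1)-D(i+1,j)$.

Fix $i$ and a maximal sequence of regular squares $(i,j'+1),\dots,(i,j''-1)$. The square $(i,j')$ is singular. Since $\mu$ vanishes on the sequence, $\delta$ equals $D(i,j'+1)-D(i+1,j'+1)$ throughout. The agents of these types are those with $\sigma_i\le s<\sigma_{i+1}$ and $\sigma_{j'+1}\le t<\sigma_{j''}$.

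The sum of their first summands is thus determined by the stops indexed by the adjacent singular squares $(i,j')$ and $(i,j'')$. If $j''=k$, the upper bound on $t$ is vacuous and $(i,j')$ suffices. The second summands are grouped symmetrically, with $j$ fixed. $\square$

We call a table *tame* if it has the following two properties.

- **(T1)** There are no singular squares $(i_1,j_1),(i_2,j_2),(i_3,j_3)$ with $i_1<i_2<i_3<j_1<j_2<j_3$.
- **(T2)** For each $\ell\in[k]$, the singular squares $Q$ with $\ell\in\operatorname{Var}(Q)$ induce a connected subgraph of $G_r$.

**Lemma 9.** *Every solution $\sigma$ has a tame optimal table.*

*Proof.* Put $h^-(u)=h(\sigma_u)+\epsilon u$ and $h^+(v)=h(\sigma_v)-\epsilon^2v$. For small $\epsilon>0$, all differences $h^+(v)-h^-(u)$ are distinct, and maximizing them gives an optimal table $r$. It has two basic properties.

- **(a)** If $r(a,b)=(u,v)$, then $u$ minimizes $h^-$ on $[a,v]$ and $v$ maximizes $h^+$ on $[u,b]$. Also, $r(a',b')=(u,v)$ whenever $[u,v]\subseteq[a',b']\subseteq[a,b]$.
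- **(b)** If $u(a,b)=a$, then $u(a,b')=a$ for all $b'\in[a,b]$. Symmetrically, $v(a,b)=b$ implies $v(a',b)=b$ for all $a'\in[a,b]$.

Property (a) is immediate. For (b), use the second part of (a) if $b'\ge v(a,b)$ and the first part otherwise.

*Claim.* If $(a,b-1)$ is a singular square that is not diagonal, then
$$u(a,b-1)=a,\qquad v(a+1,b)=b,\qquad v(a,b-1)<u(a+1,b).$$

*Proof of the claim.* If $u(a,b-1)\ne a$, then $u(a,b)\ne a$ by (b). By (a), the table then does not depend on its first argument on this square, so the square is regular. The second equality is symmetric.

Write $r(a,b-1)=(a,v)$ and $r(a+1,b)=(u,b)$, and suppose $u\le v$. Since $u$ minimizes $h^-$ on $[a+1,b]$ and $v$ maximizes $h^+$ on $[a,b-1]$, we get $r(a+1,b-1)=(u,v)$. By (a), we also have $h^-(a)<h^-(u)$ and $h^+(b)>h^+(v)$, so $r(a,b)=(a,b)$. Again, the square is regular. $\diamond$

Suppose that (T1) fails, and write $a_t=i_t$ and $b_t=j_t+1$. The claim and (b) give $r(a_2,b_1)=(a_2,b_1)$ and $r(a_3,b_2)=(a_3,b_2)$.

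Thus $b_1$ maximizes $h^+$ on $[a_2,b_1]$. As $v(a_2,b_2-1)$ maximizes $h^+$ on the larger interval $[a_2,b_2-1]$, we get $v(a_2,b_2-1)\ge b_1$. Symmetrically, $u(a_2+1,b_2)\le a_3$. Since $a_3<b_1$, this contradicts the claim for the second square.

For (T2), first consider the singular squares with a coordinate in $\{\ell-1,\ell\}$. They are connected through the diagonal.

Next, call a set of corners *mixed* if $u$ equals $\ell$ on some but not all of them. Let $(i,j)$ be a mixed singular square with $i<j$. By (a) and (b), the value $u(i,j+1)$ equals $u(i,j)$ or $u(i+1,j+1)$. Hence one of the two sides at the corner $(i+1,j)$ is mixed.

Cross this side to the square $(i,j-1)$ or $(i+1,j)$. If that square is regular, then its opposite side is mixed too, and we continue in the same direction. We eventually reach a mixed singular square that is adjacent to $(i,j)$ in $G_r$ and closer to the diagonal. Repeating this leads to a mixed diagonal square, which must be $(\ell-1,\ell-1)$ or $(\ell,\ell)$. The argument for $v$ is symmetric. $\square$

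### 4.2 A Treewidth Bound

Consider a path $1,\dots,m$ together with a matching on its vertices. We call the matching edges *chords*. Two chords *cross* if their ends alternate along the path.

**Lemma 10.** *If no three chords pairwise cross, then this graph has treewidth $O(m\log\log m/\log m)$.*

*Proof.* Let $m$ be large and $q=\lceil\log^2m\rceil$. The *length* of a chord is the difference of its ends. Consider the disjoint length ranges $[q^e,q^{e+1})$ for $0\le e<\lfloor\log_qm\rfloor$. One of them, say $[\lambda,\lambda q)$, contains only $O(m\log\log m/\log m)$ chords. We delete these chords and later add their ends to all bags. The remaining chords are *short* (length below $\lambda$) or *long* (length at least $\lambda q$).

Divide the path into $R=\lceil m/(\lambda q)\rceil\le2m/(\lambda q)$ consecutive *regions* of at most $\lambda q$ vertices. Every long chord joins two different regions. A *bundle* consists of all long chords between two given regions. By (CP), there are at most $4R$ nonempty bundles. We will show that the path together with the long chords has Euler genus $O(R)$.

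*Sides.* Fix a region $I$, and order the vertices outside $I$ cyclically, starting after $I$. A long chord at $I$ has an inner end in $I$ and an outer end. Write $c\to_Id$ if both the inner and the outer end of $c$ precede the corresponding end of $d$.

Two long chords at $I$ cross exactly if they are comparable. The relation is transitive, so there is no chain $c\to_Id\to_Ie$. Put $d$ on the *lower side* of $I$ if $c\to_Id$ for some $c$, and on the *upper side* otherwise. Chords on the same side do not cross.

*Bands.* Consider the bundle between $I$ and $J$. Within it, $\to_I$ and $\to_J$ coincide. We give each of its chords $d$ three bits:

- $\xi(d)=1$ if $c\to_Id$ for some $c$ in the bundle;
- $\zeta_I(d)=1$ if $c\to_Id$ for some $c$ outside the bundle;
- $\zeta_J(d)$ is defined in the same way at $J$.

The bit $\zeta_I$ is nondecreasing along $I$. Indeed, a witness $c$ has its outer end before all of $J$, so it is also a witness for every later chord of the bundle. Likewise, $\zeta_J$ is nondecreasing along $J$.

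A *band* consists of all chords of a bundle with given values of the three bits. It lies on one side of $I$ and on one side of $J$. We claim that it is consecutive on both.

Let $d,e,f$ occur in this order on one side of $I$, with $d$ and $f$ in the band. Their outer ends occur in the reverse order, so $e$ belongs to the bundle. By monotonicity, $e$ has the same bits $\zeta_I$ and $\zeta_J$ as $d$ and $f$. If $\zeta_I=0$, then the side determines $\xi$, and $e$ belongs to the band.

Suppose instead that $\zeta_I=1$, and let $c\to_Ie$ for some $c$ in the bundle. As there is no chain of three chords, $\zeta_I(c)=0$. Hence $c$ precedes $d$ in $I$. Its outer end precedes that of $e$, and therefore that of $d$. Thus $c\to_Id$, which shows $\xi(e)\le\xi(d)$. The same argument gives $\xi(f)\le\xi(e)$, so $e$ belongs to the band. The proof at $J$ is symmetric.

*The surface.* Take a disc for every region and draw the region's subpath as a diameter. Lead each long chord to the upper or lower boundary arc according to its side. Attach one strip for each band, twisted if necessary, and one strip for each path edge between regions. The chords of a band run through their strip in parallel.

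This is a crossing-free drawing on a connected surface made of $R$ discs and at most $33R$ strips. After capping its boundary components, the surface has Euler genus $O(R)$.

*The decomposition.* In the embedded graph, contract consecutive segments of $\lambda$ path vertices. The result has at most $2m/\lambda$ vertices. By (DMW), its treewidth is $O(\sqrt{Rm/\lambda})=O(m/(\lambda\sqrt q))$. Replacing each segment by its vertices gives bags of size $O(m/\sqrt q)=O(m/\log m)$. These bags also cover the short chords, whose ends lie in equal or adjacent segments. Adding the ends of the deleted chords completes the proof. $\square$

*Proof of Theorem 7.* Let $r$ be tame. By (T1) and (CP), it has at most $5k$ singular squares. Represent each singular square $(i,j)$ by a chord with its left end in gap $i$ and its right end in gap $j$. Order the ends within gap $i$ as follows:

1. the left end of $(i,i)$;
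2. the right ends of the squares $(i',i)$ with $i'<i$, by decreasing $i'$;
3. the left ends of the squares $(i,j)$ with $j>i$, by decreasing $j$;
4. the right end of $(i,i)$.

Connect all ends by a path in this order, gap after gap. Nondiagonal chords that share a gap do not cross. A diagonal chord crosses only nondiagonal chords with an end in its gap. Hence (T1) implies that no three chords pairwise cross.

Contracting the chords gives a supergraph of $G_r$. By Lemma 10, $G_r$ has a tree decomposition of width $O(k\log\log k/\log k)$, which can be found by brute force in time depending only on $k$.

In every bag, replace each square $Q$ by $\operatorname{Var}(Q)$. Bag sizes grow by a factor of at most $12$. By (T2), the bags containing any given index form a subtree. The indices of each term in Lemma 8 lie in a common bag, and so do the indices of each constraint $\sigma_i<\sigma_{i+1}$. Standard dynamic programming over the assignments of vertices to the indices in a bag therefore maximizes $\operatorname{sav}_r$ in time $|I|^{O(k\log\log k/\log k)}$.

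The algorithm enumerates all tables, of which there are at most $k^{2k^2}$. It solves this maximization for each tame table and returns the best solution found. No value $\operatorname{sav}_r(\sigma)$ exceeds the true saving of $\sigma$. By Lemma 9, some tame table attains the true saving of an optimal solution. The returned solution is therefore optimal. $\square$

## 5 Minimizing Time on Unweighted Trees

One case of the classification in [9] was shown to be NP-hard without a parameterized lower bound. We supply that bound.

**Theorem 11.** *MBSP with objective $f_{\rm time}$ is W[1]-hard for $k$ on unweighted trees, even on subdivided stars.*

*Proof.* In an unweighted instance, an agent may as well board and leave at the same stop. On a tree, its cost is then the length of its $s$–$t$ path plus twice the distance from this path to the stop set $S$. It thus suffices to minimize the sum of these distances to $S$, which we call the *excess*.

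We reduce from Partial Vertex Cover. Given a graph $(V,E)$ and integers $1\le\kappa\le n=|V|$ and $0\le q\le|E|$, this problem asks for $\kappa$ vertices that leave at most $q$ edges uncovered. It is W[1]-hard for $\kappa$ [12].

Take a center $c$ with a pendant vertex $z$. For each $v\in V$, attach to $c$ a leg of length $n$ with tip $t_v$. Set
$$k=\kappa+1,\qquad M=|E|+1,\qquad \Theta=M(n-\kappa)(n+1)+q .$$
Add $\Theta+1$ agents $(z,z)$, then $M$ agents $(t_v,t_v)$ for each $v\in V$, and one agent $(t_u,t_v)$ for each edge $\{u,v\}$.

If $S$ consists of $z$ and $\kappa$ tips, its excess is $M(n-\kappa)(n+1)$ plus the number of edges left uncovered by the corresponding vertices. A yes-instance therefore has a solution with excess at most $\Theta$.

Conversely, let $S$ have excess at most $\Theta$. Then $z\in S$. If also $c\in S$, then at least $n-\kappa+1$ legs contain no stop, and the excess is at least
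$$M(n-\kappa+1)n\ \ge\ M(n-\kappa)(n+1)+M\ >\ \Theta .$$
Hence $c\notin S$. Every leg without a stop now contributes $M(n+1)$, and there are at least $n-\kappa$ such legs. Since $q<M$, exactly $\kappa$ legs contain a stop, and each of these stops is at a tip. The corresponding vertices leave at most $q$ edges uncovered. $\square$

## 6 Conclusion

Minimizing travel time on a path is hard even for agents with identical walking speeds, as soon as the bus may be faster on some edges and slower on others. Under ETH, the best possible exponent is nevertheless sublinear in $k$ for consistent weights, whereas for $g_{\rm time}$ with arbitrary weights it is not.

A factor of $O(\log k\log\log k)$ remains between the exponents in Theorems 1 and 7, and we do not know which of them is closer to the truth. Our reduction also uses many alternations between fast and slow edges. It would be interesting to determine the complexity when the number of congested stretches is small.
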